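# Dropout-Resilient Secure Collaborative Learning with Sublinear Communication per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

In secure collaborative learning, $N$ clients, each holding $m$ samples with $d\ge N$ features, train a model for $J$ rounds and reveal only the final model. The state of the art with perfect privacy and dropout resilience is PICO (Lu, Sami and Güler, 2023), which communicates $O(Nmd+NdJ)$ elements of a prime field. We present FEMTO, which lowers this to $O(Nmd+dJ)$ over large prime fields, so that the total cost of a round no longer grows with $N$. FEMTO keeps PICO's privacy, recovery threshold and final model, matches its average computation up to polylogarithmic factors, and needs no broadcast channel. A lower bound shows that the total is optimal when $m\le d$ and $J\le Nm$, apart from degenerate cases. Over every field that PICO can use, we reduce the cost of a round to $O(N\sqrt{md}+d)$ for $m\le d$, with a recovery threshold independent of the degree of the sigmoid approximation. Finally, we prove that a private gradient protocol using only field arithmetic cannot reach cost $O(d)$.

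## 1 INTRODUCTION

Privacy-preserving machine learning lets several data owners fit one model to data that none of them may disclose. In the information-theoretic setting, a coalition with unlimited computing power must learn nothing beyond the final model. Training should also continue when some clients are unavailable.

Lagrange coded computing (Yu et al., 2019) provides both properties and divides the work among the clients. COPML (So et al., 2020) applied it to logistic regression with communication quadratic in $N$. PICO (Lu et al., 2023) reduced the communication to $O(Nmd+NdJ)$.

**The remaining bottleneck.** The first term is the size of the data. The second arises because each client transmits a coded vector as long as the model in every round. Adding clients does not shorten this vector, and the second term dominates once $J>m$.

**Contributions.** FEMTO codes across the features of the model and across the *digits* of each field element. A client then handles only a small part of the model. The main difficulty is that digits grow under multiplication. They must be reduced in every round, with no leakage and with only constant overhead. We do this with masks generated by a linear-size circuit of additions, whose carries are computed from a few leading bits.

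Our results are as follows.

- Over large prime fields, the total communication is $O(Nmd+dJ)$, including all offline work, with PICO's privacy and recovery threshold.
- Over every admissible field, we improve PICO's bound by a power of $\min\{N,J/m\}$. A second variant has a smaller recovery threshold than PICO.
- Perfectly private training requires $\Omega(Nd\min\{m,d\})$ communication, even with a broadcast channel.
- We prove per-round lower bounds for protocols that use only field arithmetic. They are tight for every dataset size when the sigmoid approximation has degree one, the case used in PICO's experiments.

## 2 RELATED WORK

**Coded collaborative learning.** PICO is the closest work. Basaran et al. (2023) obtain linear communication for neural networks. We know of no earlier protocol for PICO's problem with perfect privacy and $o(Nd)$ communication per round.

**Packed secret sharing.** Our coded instructions combine packed sharing (Franklin and Yung, 1992), the degree reduction of Damgård and Nielsen (2007), and linear transformations of packed secrets (Damgård et al., 2010; Goyal et al., 2022). Goyal et al. (2021) achieve constant communication per gate, but the training circuit has $\Theta(NmdJ)$ gates. The packed vector–matrix product of Zhang et al. (2026) costs $\Theta(N)$ per output coordinate. Our data layouts adapt the usual grid partitions of parallel linear algebra.

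**Large secrets with small shares.** Spreading one field element over small shares goes back to Cramer et al. (2007). Garg et al. (2024) obtain constant overhead per gate over prime fields of about $N^2\log N$ bits, with statistical privacy. Kim et al. (2026) report that Hegde et al. (2026) relax this field size, and themselves achieve perfect privacy over extension fields of degree $\Theta(N)$. In an extension field, reduction is linear over the base field. In a prime field it involves carries, which FEMTO handles with perfect privacy.

**Changing the modulus.** We use bits shared in two fields (Rotaru and Wood, 2019). Adding private masks and converting the carries follows Escudero et al. (2020), and estimating a wrap-around from leading bits appears in Algesheimer et al. (2002). Escudero et al. (2024) achieve perfect security over any modulus with overhead linear in $N$. Our addition circuit combines the ideas of Spielman (1996), Alon et al. (1992) and Chor et al. (1985).

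**Lower bounds.** Our general bound uses a transcript argument in the style of Damgård et al. (2019), with hard inputs designed for gradient descent. Our algebraic bound counts Taylor coefficients, as in Hilbert's classical argument on superpositions of analytic functions.

## 3 PROBLEM FORMULATION

**Collaborative logistic regression.** We consider the finite-field problem of Lu et al. (2023). Let $q$ be prime. Client $i$ holds $X_i\in\mathbb F_q^{m\times d}$, labels $y_i\in\{0,1\}^m$, and a contribution $w_i\in\mathbb F_q^d$ to the initial model. Stacking the data gives $X$ and $y$, with $M=Nm$ rows. All clients must learn $w^{(J)}$, where

$$w^{(0)}=\sum_i w_i,\qquad w^{(t+1)}=w^{(t)}-\eta X^\top\big(\hat g(Xw^{(t)})-y\big).\tag{1}$$

The step size $\eta\in\mathbb F_q$ and the sigmoid approximation $\hat g(z)=\sum_{\mu=0}^r\theta_\mu z^\mu$ are public, and $r\ge1$.

**Threat model.** Up to $T\ge1$ honest-but-curious clients collude. Clients have independent coins and synchronous private links. As in PICO, all clients take part in the setup. In each later round, an arbitrary set of at most $D$ clients sends nothing. Messages addressed to an absent client are delivered if it returns. The dropout pattern does not depend on inputs or coins.

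**Information-theoretic privacy.** For every set $\mathcal T$ of at most $T$ clients, the distribution of its view $\mathcal M_{\mathcal T}$ must depend only on its own inputs and on $w^{(J)}$. If the $w_i$ are public, or are uniform and independent, this implies PICO's condition

$$I\big(\{X_i,y_i\}_{i\notin\mathcal T};\mathcal M_{\mathcal T}\,\big|\,\{X_i,y_i\}_{i\in\mathcal T},w^{(J)}\big)=0.\tag{2}$$

In the uniform case, this uses that the coalition's $w_i$ are independent of $(X,y,w^{(0)})$.

**Parameters.** Fix $r$ and $\varepsilon\in(0,1)$. Hidden constants depend only on these, and logarithms are binary. We assume

$$N\ge D+\delta(K+T-1)+1,\qquad K\ge\varepsilon N,\qquad q\ge N+K,\tag{3}$$

where $K$ is an integer and $\delta\in\{2,2r+1\}$. These conditions imply $T\le(1-\varepsilon)N/2$. Define

$$\ell=\log^2N+\log(md),\qquad \nu=\min\Big\{N,\ 1+\frac{N\ell}{\log q}\Big\}.\tag{4}$$

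Communication is the total number of bits sent, offline and online, divided by $\log q$.

**Limitations of the state of the art.** PICO's linear bound holds under (3) with $\delta=2r+1$, and counts each broadcast once. We charge FEMTO for every point-to-point message.

**Main problem.** *Can the factor $N$ be removed from the cost of a round without weakening (2) or (3)?* Table 1 summarizes the answer.

Table 1: Total communication for $d\ge N$.

| Protocol | $\delta$ | Condition | Communication |
|---|---|---|---|
| PICO | $2r+1$ | | $O(Nmd+NdJ)$ |
| FEMTO, one pass | $2r+1$ | $\log q=\Omega(\ell\min\{N,J/m\})$ | $O(Nmd+dJ)$ |
| FEMTO, one pass | $2r+1$ | $J\ge m$ | $O(NdJ/\min\{N,J/m\}^{1/(r+1)})$ |
| FEMTO, two passes | $2$ | $m\le d$ | $O(Nmd+(N\sqrt{md}+d)J)$ |
| FEMTO, two passes | $2$ | $\log q\ge N\ell$ | $O(Nmd+(Nm+d)J)$ |
| Lower bound | | $m\le d$, see Theorem 5 | $\Omega(Nmd)$ |

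## 4 FEMTO FRAMEWORK

FEMTO has five components. The first three provide private arithmetic on vectors of length $\Theta(\nu)$ at cost $O(\nu)$ per operation. The last two use it for training. The lemmas of this section are proved in Appendix A.

**1. Coded Instructions.** Let $\mathbb F$ be a prime field with distinct public points $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_K$, and let $h=K+T-1$. A *packet* is a vector in $\mathbb F^K$, whose coordinates are called *slots*. It is *stored* if each client $i$ holds $f(\alpha_i)$, where $\deg f\le h$ and $f(\beta)=(f(\beta_1),\dots,f(\beta_K))$ is the packet. Public packets are stored with $\deg f<K$. Linear combinations with scalar coefficients need no communication.

An *expression* $\Phi$ is a polynomial of degree at most $\delta$ in stored packets, evaluated slot by slot. Evaluating it on shares gives client $i$ a value $F(\alpha_i)$, where $\deg F\le\delta h$ and $F(\beta)=\Phi$.

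Each round has a *leader*. To find one, clients take turns until a present client announces itself, which costs $O(N)$ bits. There are four instructions.

- **Input:** during the setup, a client stores a packet of its choice with a uniformly random encoding polynomial.
- **Apply$(\Lambda,\Phi)$:** store $\Lambda\Phi$, for a public $K\times K$ matrix $\Lambda$.
- **Open$(\Phi)$:** reveal $\Phi$ to the leader.
- **Post:** the leader stores a public function of a packet it has opened, possibly over another field, with a polynomial of degree less than $K$.

**(Offline)** Apply consumes a uniform pair of polynomials $(\phi,\chi)$ with $\deg\phi\le\delta h$, $\deg\chi\le h$ and $\chi(\beta)=\Lambda\phi(\beta)$. Open consumes a uniform $\phi$ with $\deg\phi\le\delta h$ and $\phi(\beta)=0$. In each case the admissible objects form a vector space. Every client samples one object and distributes its evaluations. Multiplying the $N$ contributions by the matrix $(\alpha_i^j)_{0\le j<N-T,\ i\in[N]}$ gives $N-T$ objects.

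**(Online)** Present clients send $F(\alpha_i)+\phi(\alpha_i)$ to the leader, who interpolates $F+\phi$. For Open, it reads off $(F+\phi)(\beta)$. For Apply, it distributes evaluations of the polynomial of degree less than $K$ that encodes $\Lambda(F+\phi)(\beta)$, and the clients subtract $\chi$.

**Lemma 1.** *Any fixed sequence of instructions is executed correctly despite dropouts. Given all input packets, the distribution of the view of at most $T$ clients depends only on their own input packets and the opened packets. Any $n$ instructions over $\mathbb F$ that use $O(1)$ distinct matrices cost $O(N(n+N))$ elements of $\mathbb F$.*

**Lemma 2.** *(Transposition) Index $ab\le K$ slots by $\mathbb Z_a\times[b]$. Given stored packets $(P_j)_{j\in\mathbb Z_a}$, the packets $P'_j[u,v]=P_u[j,v]$ can be stored using $O(a)$ Apply instructions and $O(1)$ distinct matrices.*

**2. Digit Splitting.** Masks for this component come from the following circuit.

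**Lemma 3.** *There is a circuit of $O(N)$ two-input addition gates, of depth $t_0=O(\log N)$, with $O(1)$ inputs per client and $K$ outputs, that has the following property over every prime field. If the inputs of at most $T$ clients are fixed and the others are independent and uniform, then the output vector is uniform.*

Put $\Gamma=2^{t_0+2}=N^{O(1)}$ and $\lambda=t_0+4$. Let $p$ be a prime with $N+K\le p<B^s$, where $B\ge2$ is an integer and $s=O(1)$. Let $\mathbb F'$ be $\mathbb F_p$ or $\mathbb F_q$.

The operation **Split** takes a stored packet over $\mathbb F_p$ whose slots are residues of integers $c$ with $|c|<p/4$. It stores $s$ packets over $\mathbb F'$ whose slots are residues of integers $c_j$ satisfying

$$c=\sum_{j<s}c_jB^j,\qquad |c_j|\le\Gamma B.\tag{5}$$

We describe it for one slot, since all slots run in parallel. Boolean gates are evaluated over a prime field $\mathbb F_0$ of size between $N+K$ and $2(N+K)$. Each gate is a quadratic expression and takes one Apply.

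*Copying a bit.* Every client inputs random bits, the same ones in $\mathbb F_0$ and $\mathbb F'$. Evaluating the circuit of Lemma 3 with XOR gates in both fields gives $K$ packets of *double bits*. To copy a bit $\kappa$ from $\mathbb F_0$ to $\mathbb F'$, take a fresh double bit $\omega$. Open $\kappa\oplus\omega$, Post it over $\mathbb F'$, and XOR it with $\omega$ there.

*Tracked integers.* An integer $z$ is *tracked with weight $W$* if the following are stored:

- its residue in $\mathbb F_p$;
- the residues in $\mathbb F'$ of integers $z_j$ with $z=\sum_{j<s}z_jB^j$ and $|z_j|\le WB$;
- in $\mathbb F_0$, the bits of a $\lambda$-bit fraction $\tau\in[0,1)$ with $0\le z/p-\tau\le W2^{-\lambda}$.

A client that knows $z\in[0,p)$ can supply it with weight 1. To add tracked integers $z$ and $z'$, compute $\tau+\tau'$ with a binary adder and copy the carry $\kappa=\lfloor\tau+\tau'\rfloor$ to $\mathbb F'$. Writing $p_j$ for the base-$B$ digits of $p$, set

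$$z''=z+z'-\kappa p,\qquad z''_j=z_j+z'_j-\kappa p_j,\qquad \tau''=\tau+\tau'-\kappa.\tag{6}$$

The result has weight $W+W'+1$. This takes $O(\log N)$ instructions over $\mathbb F_0$, but only $O(1)$ over $\mathbb F'$.

**(Offline)** The clients input uniform integers from $[0,p)$ in tracked form and evaluate the circuit of Lemma 3 using (6). Each of the $K$ slots is an independent *run* of the circuit. The clients then transpose every component of the outputs by Lemma 2, with $a=K$ and $b=1$. This yields $K$ *masks*, each a tracked packet holding the outputs of a single run. The transposition matters because the digits of one output may depend on other outputs of the same run.

**(Online)** Let $c'=c+(p+1)/2$ and take a fresh mask $\rho$. Open $c'-\rho\bmod p$. The leader posts this value as a tracked integer of weight 1, and the clients add $\rho$ to it by (6). They subtract the digits of $(p+1)/2$ from the digits of the result.

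**Lemma 4.** *Split satisfies (5). Including the offline phase, $n$ splits take $O(n+N)$ instructions over $\mathbb F_p$ and $\mathbb F'$, and $O((n+N)\log N)$ over $\mathbb F_0$, with $O(1)$ distinct matrices.*

**3. Vector Arithmetic.** Training operates on vectors in $\mathbb F_q^Q$, whose coordinates we call *lanes*. A **Step** stores $\Lambda\Phi$. Here $\Lambda$ is one of $O(1)$ fixed $Q\times Q$ zero-one matrices. The polynomial $\Phi$ is evaluated lane by lane, and is a signed sum of at most $(2Md)^{r+1}$ monomials of degree at most $\delta$ in stored and public vectors.

In *direct mode*, $Q=K$, vectors are packets over $\mathbb F_q$, and a Step is one Apply. This mode is always available. If $\delta\lceil\nu\rceil\le K$, we instead use *digit mode* with $Q=\lceil\nu\rceil$. With this choice of mode, $Q=\Theta(\nu)$.

For digit mode, fix an integer constant $c_0$ with $\Gamma\le N^{c_0}$, and put

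$$k=\Big\lfloor\frac K{\delta Q}\Big\rfloor,\quad B=\max\{\lceil q^{1/k}\rceil,2Md\},\quad H=sB^{c_0+3},\quad Z=B^{r+2}(BH)^\delta.\tag{7}$$

Since $8Z=8s^\delta B^{r+2+\delta(c_0+4)}$ and $B\ge2$, a large enough constant $s$ gives $8Z\le B^s$. Choose a prime $p\in(4Z,8Z)$.

A *representative* of $x\in\mathbb F_q$ is an integer polynomial $\xi$ of degree less than $k$, with coefficients of absolute value at most $H$, such that $\xi(B)\equiv x\pmod q$. The *canonical* representative has the base-$B$ digits of $x$ as coefficients. Data and public constants are encoded canonically. Each lane occupies $\delta k$ slots of a packet over $\mathbb F_p$, which hold the values of a representative at $\delta k$ fixed distinct points.

A Step has three parts.

1. One Apply evaluates $\Phi$, sums lanes according to $\Lambda$, and interpolates. Each lane now holds coefficients $(c_l)_{l<\delta k}$, and unused slots are zero.
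2. A Split with $\mathbb F'=\mathbb F_p$ gives $c_l=\sum_jc_{lj}B^j$.
3. Let $\pi_n$ be the canonical representative of $B^n\bmod q$. A sum of $s$ Apply instructions stores in each lane the values of

$$\xi_{\rm new}=\sum_{l<\delta k}\sum_{j<s}c_{lj}\,\pi_{l+j}.\tag{8}$$

**4. Dataset, Label and Model Encoding.** Given $b\le Q$, put $a=\lfloor Q/b\rfloor$ and index the lanes by $\mathbb Z_a\times[b]$. Leftover lanes are kept at zero. Divide the clients into $\lceil N/a\rceil$ teams of $a$ members, padding with dummy clients whose inputs are zero. Let $X^u$ and $y^u$ stack the data of the $u$-th members of all teams.

A *strip* is a client's contribution to the lanes $\{u\}\times[b]$ of one vector. A client with $n$ strips inputs them $a$ at a time. Lemma 2 turns one packet from each team member into $a$ vectors, each holding one strip from every member. Encoding therefore takes

$$O\big(\lceil N/a\rceil\, a\,\lceil n/a\rceil\big)=O(Nn/a+N)\tag{9}$$

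instructions. Each $w_i$ is encoded like an extra sample. Summing these over teams and over $u$ initializes the model, with the same matrices that distribute the gradient below.

**5. Gradient Computing and Model Update.** There are two variants. In both, the features are split into equal blocks, padded with zeros, and a subscript $v$ selects a block.

*One pass ($\delta=2r+1$).* Take $L\le d$ blocks with $b=L^{r+1}\le Q$. Lane $(u,v_0,\dots,v_r)$ holds $y^u$ and, for each $0\le j\le r$, the blocks $X^u_{v_j}$ and $w_{v_j}$. Let $G_\mu=X^\top(Xw)^{\odot\mu}$, where $\odot$ is the entrywise product. Its blocks are

$$(G_\mu)_{v_0}=\sum_u\ \sum_{v_1,\dots,v_\mu}(X^u_{v_0})^\top\big(X^u_{v_1}w_{v_1}\odot\dots\odot X^u_{v_\mu}w_{v_\mu}\big).\tag{10}$$

Each summand is computed in the lane with $v_{\mu+1}=\dots=v_r=1$. Each of its coordinates has degree $2\mu+1$ and at most $Md^\mu$ monomials. For each pair $(\mu,j)$, one zero-one matrix performs the sums and delivers block $v$ to all lanes with $v_j=v$. The vector $X^\top y$ is handled like $G_0$. The update

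$$w\leftarrow w+\eta X^\top y-\sum_\mu(\eta\theta_\mu)G_\mu$$

has degree two in stored and public vectors. A round takes $O(d/L)$ Steps.

*Two passes ($\delta=2$).* Take $b=\min\{Q,\lceil\sqrt{Qd/M}\rceil\}$ blocks. Lane $(u,v)$ holds $X^u_v$, $w_v$ and $y^u$.

1. Compute $z^u=\sum_vX^u_vw_v$ in all lanes $(u,\cdot)$, with one Step per row of $X^u$.
2. Compute $\hat g(z^u)-y^u$ by Horner's rule, with $O(1)$ Steps per row.
3. Compute $\sum_u(X^u_v)^\top(\hat g(z^u)-y^u)$ in all lanes $(\cdot,v)$ and update $w_v$, with two Steps per column of a block.

Every Step has degree at most two. A round takes $O(m\lceil N/a\rceil+\lceil d/b\rceil)$ Steps.

**Final Model Recovery.** In direct mode, the clients open the vectors holding $w^{(J)}$. In digit mode a representative could leak information, so it is not opened. The clients interpolate its coefficients and split them with $\mathbb F'=\mathbb F_q$. They use $s$ Apply instructions over $\mathbb F_q$ to form $\sum_{l,j}c_{lj}B^{l+j}$ for each lane, with all other slots zero, and open this packet. The leader sends $w^{(J)}$ to everyone.

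## 5 THEORETICAL ANALYSIS

Theorems 1–4 assume (3), with the value of $\delta$ belonging to the variant used.

**Theorem 1.** *(Information-theoretic privacy) The distribution of the view of any set of at most $T$ clients depends only on their inputs and on $w^{(J)}$. In particular, FEMTO satisfies (2).*

*Proof.* See Appendix B. □

The next theorem is our main result.

**Theorem 2.** *(Communication complexity)*

*(a) For every $1\le L\le\min\{d,\nu^{1/(r+1)}\}$, the one-pass variant achieves total communication*

$$O\big(NmdL^r+\nu dJ/L+N^2\big).$$

*(b) The two-pass variant has total communication*

$$O\big(Nmd+(\sqrt{\nu Nmd}+Nm+d)J+N^2\big).$$

*In direct mode, both statements hold with $N$ in place of $\nu$.*

*In particular, suppose that $d\ge N$ and $\log q=\Omega(\ell\min\{N,J/m\})$. Then (a) with $L=1$ gives total communication $O(Nmd+dJ)$.*

*Proof.* See Appendix C. □

**Remark 1.** Lu et al. (2023) analyze PICO in a field large enough to carry out all updates exactly over the integers. Clearing the denominator of the step size $J$ times requires $\log q=\Omega(J)$. In that setting, our condition on $q$ holds automatically whenever $m\ge\ell$.

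**Theorem 3.** *(Computation complexity) Let $d\ge N$. Consider the one-pass variant with $L=1$, or the two-pass variant with $m\le d$. Given the public parameters, the average number of bit operations per client is $\tilde O\big((Nmd+J(md+Nd))\log q\big)$. Here $\tilde O$ hides factors polylogarithmic in $Nmd\log q$.*

*Proof.* See Appendix D. □

This is PICO's computation bound up to such factors.

**Theorem 4.** *(Recovery threshold and correctness) FEMTO always outputs the model defined by (1). The one-pass variant does so for $N\ge D+(2r+1)(K+T-1)+1$. The two-pass variant does so for $N\ge D+2(K+T-1)+1$, for every $r$.*

*Proof.* See Appendix E. □

We now turn to lower bounds. A protocol has a *fixed schedule* if the order, lengths and recipients of its messages are set in advance. Without dropouts, this holds for both PICO and FEMTO.

**Theorem 5.** *(Optimality) Let $N,J\ge2$, $\eta\theta_1\ne0$, $q>(r+1)^4$ and $\min\{m,d\}\ge20(r+1)$. Consider a protocol with a fixed schedule that computes (1) without error on all datasets and is private against each single client. Its total communication is $\Omega(Nd\min\{m,d\})$. This holds even if $w^{(0)}=0$, no client drops out, and each broadcast is counted once.*

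*Proof.* See Appendix F. □

Under the hypotheses of Theorem 5 and of the last part of Theorem 2, the optimal communication is therefore $\Theta(Nmd)$ whenever $m\le d$ and $J\le Nm$. PICO's bound has this order only for $J=O(m)$, and exceeds it by a factor of $N$ at $J=Nm$.

Our last result explains why digits are needed. An *algebraic gradient protocol* starts with an arbitrary setup, free of charge, which leaves each client a state that includes its coins. The joint distribution of any $T$ states must depend only on those clients' data. A user who holds only $w$ then runs a protocol with the clients, in which $C$ field elements are sent over point-to-point links on a fixed schedule.

Each client's messages are polynomials in the messages it has received, with coefficients determined by its state. The user's messages and outputs are fixed polynomials in $w$ and the messages it has received. The output must equal $X^\top(\hat g(Xw)-y)$ as a formal polynomial in $w$.

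**Theorem 6.** *(Algebraic protocols) Let $1\le T\le N/2$ and $1\le\mu\le r$, with $\theta_\mu\ne0$ and $q,d>\mu$. Every algebraic gradient protocol satisfies*

$$C=\Omega\Big(d+T^{\mu/(\mu+1)}\min\{Md,\ d^{\mu+1}\}^{1/(\mu+1)}\Big).$$

*Proof.* See Appendix G. □

**Remark 2.** A round of direct mode is such a protocol if the user posts the model and the gradient is opened to the user. Let $T=\Theta(N)$ and $d\ge N$, and assume the hypotheses of Theorem 6 for $\mu=1$ and $\mu=r$. The optimal cost is then $\Theta(N\sqrt{md}+d)$ for $M\le d$, attained with two passes. It is $\Theta(dN^{r/(r+1)})$ for $M\ge d^r$, attained with one pass. For $r=1$, these two cases cover every $M$.

## 6 CONCLUSION

Over large prime fields, perfectly private training with dropouts needs only $O(d)$ total communication per round, and the resulting total is optimal over a wide range of parameters. Over smaller fields, a polynomial saving remains.

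These results are asymptotic, and we report no experiments. Digit mode has large constants and uses $O(\log N)$ sequential exchanges per training round. Theorem 5 concerns arbitrary field-valued data, so datasets restricted to short integers may be cheaper. We do not determine the optimal total for $J>Nm$ or $m>d$.

## SUPPLEMENTARY MATERIAL

## A CODING PRIMITIVES

**Proof of Lemma 1.** By (3), the leader receives at least $\delta h+1$ evaluations, so interpolation succeeds. After Apply, the stored polynomial has degree at most $h$ and encodes $\Lambda(\Phi+\phi(\beta))-\chi(\beta)=\Lambda\Phi$. A returning client computes its shares from the messages addressed to it.

An instruction sends $O(N)$ elements. An offline batch sends $O(N^2)$ elements and serves $N-T\ge N/2$ instructions. There are $O(1)$ kinds of batches, which gives the stated cost.

For privacy, fix a coalition $\mathcal T$ and a set $\mathcal T'\supseteq\mathcal T$ of size $T$. Give the adversary the complete contributions of $\mathcal T'$ to every batch. The other $N-T$ columns of the Vandermonde matrix form an invertible matrix. The outputs are therefore uniform, mutually independent, and independent of the revealed contributions. Moreover, the messages that $\mathcal T$ receives in the batch are determined by the revealed contributions and by its shares of the outputs. We may thus treat the offline objects as dealt by a trusted party.

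Fix all input packets. This fixes the value of every stored packet. For each instruction, consider what the coalition observes, conditioned on the execution so far.

- In an honest Input, its shares are uniform, because $K+|\mathcal T|\le h+1$.
- In Apply, its shares of $\chi$ are uniform and independent of $\phi$, for the same reason. Hence $F+\phi$ is uniform among the polynomials of degree at most $\delta h$ that agree with the values the coalition already holds at $\alpha_i$, $i\in\mathcal T$.
- In Open, $F+\phi$ is uniform subject to those values and to the opened packet.

All messages to or from the leader, including those of Post, are functions of these polynomials $F+\phi$. Each conditional distribution depends only on the earlier view and the opened packets. Induction over the instructions completes the proof. □

**Proof of Lemma 2.** For $0\le t<a$, form $R_t[u,v]=P_{u+t}[u,v]$. This is a quadratic expression in the $P_j$ and public indicator packets.

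Next form $R'_t[u,v]=R_t[u-t,v]$. For each $v$, this multiplies $\sum_uR_t[u,v]z^u$ by $z^t$ modulo $z^a-1$. Two fixed matrices evaluate these polynomials at $2a\le|\mathbb F|$ distinct points. We multiply by public packets containing the $t$-th powers of the points. Two more fixed matrices interpolate and reduce modulo $z^a-1$. None of the four matrices depends on $t$.

Finally, $P'_j[u,v]=R'_{u-j}[u,v]$ is again a quadratic expression, and equals $P_u[j,v]$. □

**Proof of Lemma 3.** We use two standard facts about expanders (Spielman, 1996; Hoory et al., 2006).

- **(E1)** There are constants $\gamma\in(0,1)$ and $\Delta$ with the following property. For every even $n$, some $(n/2)\times n$ zero-one matrix $A_n$ has at most $\Delta$ ones per row and column, and every set $S$ of at most $\gamma n$ columns has at least $2|S|$ rows with exactly one 1 in $S$.
- **(E2)** For all $\gamma,\varepsilon'>0$ there is a constant $t$ with the following property. For every $n$, in some $t$-regular multigraph on $4n$ vertices, every set of more than $\gamma n$ vertices has at least $(1-\varepsilon')4n$ neighbors.

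Work over any prime field. For $n$ a power of two, define an encoder of length $4n$ by

$$E_1(x)=(x,x,x,x),\qquad E_n(x)=(x,\ y,\ A_{2n}y)\quad\text{with } y=E_{n/2}(A_nx).$$

We claim that $E_n(x)$ has Hamming weight greater than $\gamma n$ for $x\ne0$. This is clear for $n=1$, and whenever $x$ or $y$ has such weight. Otherwise (E1) gives $A_nx\ne0$, so $y$ has weight greater than $\gamma n/2$ by induction. By (E1) again, $A_{2n}y$ has weight greater than $\gamma n$.

Take the graph of (E2) with $\varepsilon'=\varepsilon/2$, and place $E_n(x)$ on its vertices. At each vertex, output all $2^t$ subset sums of the $t$ neighboring values. If one of these values is nonzero, at least half of the sums are nonzero, as one sees by pairing subsets that differ in that neighbor. This code has length $N_0=2^{t+2}n$ and relative distance at least $(1-\varepsilon')/2$.

Choose the largest power of two $n$ with $N_0\le\varepsilon'N$. Repeat the codeword $\lfloor N/N_0\rfloor$ times and pad it to length $N$. Then $n=\Omega(N)$, and the distance is at least $(1-\varepsilon')^2N/2>T$. So the $N\times n$ integer generator matrix $G$ keeps rank $n$ modulo every prime after any $T$ rows are deleted. Consequently, $G^\top z$ is uniform if at most $T$ coordinates of $z$ are fixed and the others are independent and uniform.

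With a fresh copy of each coordinate at each level, the encoder is an acyclic graph of sum nodes. It has $O(N)$ nodes, bounded in-degree and out-degree, and depth $O(\log N)$. The entries of $G$ count its paths, so the reversed graph computes $G^\top$. Replace its nodes by two-input gates, take $\lceil K/n\rceil=O(1)$ independent copies, and keep $K$ outputs.

If no admissible $n$ exists, then $N=O(1)$. In that case use $K$ separate sums, each with one input per client. □

**Proof of Lemma 4.** By (6), a value at depth $t$ has weight at most $2^{t+1}-1$. The result $z$ of the online addition thus has weight at most $\Gamma-1$. It satisfies

$$z\equiv c'\pmod p,\qquad 0\le z<p(1+\Gamma2^{-\lambda})=5p/4.$$

Since $p/4<c'<p$, it follows that $z=c'$. Subtracting the digits of $(p+1)/2$ gives (5).

A batch of $K$ double-bit packets takes $O(N)$ instructions. A batch of $K$ masks takes $O(N)$ tracked inputs and additions, $O(1)$ transpositions over $\mathbb F_p$ and $\mathbb F'$, and $\lambda$ transpositions over $\mathbb F_0$. An online split takes one Open, one posted tracked packet and one tracked addition. Each tracked addition consumes one double-bit packet. Since $K=\Omega(N)$, the counts follow. □

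## B INFORMATION-THEORETIC PRIVACY

Fix all clients' inputs, and fix the coalition's random inputs to the circuit of Lemma 3. The latter are independent of the data. By Lemma 1, it suffices to show that the joint distribution of the opened packets depends only on $w^{(J)}$. There are three kinds.

**Copied bits.** By Lemma 3 over $\mathbb F_2$, the double bits are uniform and independent, and they are independent of the inputs to the mask runs. Each is used once. The result of a copy equals $\kappa$ whatever the value of the double bit, so no later value depends on that bit. Hence the openings $\kappa\oplus\omega$ are jointly uniform, even conditioned on the inputs to all mask runs.

**Masked residues.** List the splits in order of execution. The packet $c'$ in the $j$-th split is determined by the clients' inputs and by the inputs to the runs behind masks $1,\dots,j-1$. So are all earlier masked residues. Because of the transposition, mask $j$ comes from a separate run. By Lemma 3 over $\mathbb F_p$, its residue is uniform in $\mathbb F_p^K$ given those earlier runs. The packets $c'-\rho$ are therefore jointly uniform.

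**Final packets.** By Theorem 4, these contain only coordinates of $w^{(J)}$ and zeros, in fixed positions.

Thus the opened packets consist of independent uniform values and a fixed function of $w^{(J)}$. In direct mode only the third kind occurs. □

## C COMMUNICATION COMPLEXITY

In digit mode $\nu<N$, so (4) gives $\ell\le Q\log q/N$. Also $k=\Theta(N/Q)$ and $\log(Md)\le\ell$. By (7),

$$\log p=O(\log B)=O(Q\log q/N),\qquad \log^2N\le Q\log q/N.\tag{11}$$

Apart from incomplete batches, an instruction over $\mathbb F_p$ therefore costs $O(Q\log q)$ bits, and so do $O(\log N)$ instructions over $\mathbb F_0$. By Lemmas 1 and 4, each Step and each encoding instruction costs $O(Q)$ elements of $\mathbb F_q$. The same holds in direct mode, where $Q=\Theta(N)$.

Incomplete batches add $O(N^2)$, and choosing a leader adds $O(Q)$ per round. Final recovery handles $O(d)$ vectors and costs $O(Nd+N^2)$. By (9), a variant with $n$ strips per client and $S$ Steps per round has total cost

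$$O\big(QNn/a+QSJ+Nd+N^2\big).\tag{12}$$

This includes initialization, which takes $O(S)$ Steps.

**One pass.** Replace $L$ by $\lfloor\min\{L,Q^{1/(r+1)}\}\rfloor=\Theta(L)$. Then $n=O(md/L)$, $a=\Theta(Q/L^{r+1})$ and $S=O(d/L)$. Substituting in (12) proves (a).

**Two passes.** Since $Q\le M$, we have $b\le d$. Hence $n=O(md/b)$ and $a=\Theta(Q/b)$, so the first term of (12) is $O(Md)$. By the choice of $b$,

$$QS=O(Mb+Qd/b)=O(\sqrt{QMd}+M+d).$$

This proves (b).

For $L=1$ and $d\ge N$, part (a) gives $O(Nmd+dJ+NdJ\ell/\log q)$. The last term is $O(dJ)$ if $\log q=\Omega(N\ell)$, and is $O(Nmd)$ if $\log q=\Omega(J\ell/m)$. The third row of Table 1 is direct mode with $L=\min\{N,J/m\}^{1/(r+1)}$. □

## D COMPUTATION COMPLEXITY

Apart from evaluating its expression, an instruction takes $O(N^2)$ operations in its field, summed over all clients. This covers preparing an input packet, interpolating, applying a matrix and encoding. An offline batch takes $O(N^3)$ operations and serves $\Omega(N)$ instructions. An expression used in transposition or splitting takes $O(N)$ operations per client.

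This work averages $O(N)$ operations per client and instruction, while Appendix C charges $\Theta(N)$ elements to each instruction. With fast integer arithmetic, its bit cost is within the stated polylogarithmic factors of $\log q$ times the bound in Theorem 2. Under the hypotheses, that bound is $O(Nmd+NdJ)$.

It remains to evaluate the expressions in the Steps. In each round, a client performs $O(1)$ matrix–vector products with matrices of $O(Md/Q)$ shares, together with cheaper entrywise operations. A share has $O(Q\log q/N)$ bits, by (11) in digit mode and trivially in direct mode. This adds $\tilde O(md\log q)$ bit operations per round. □

## E CORRECTNESS

By Lemma 1, all instructions succeed under (3). Both variants express (1) as a sequence of Steps of degree at most $\delta$, which settles direct mode.

In digit mode, assume inductively that every stored lane holds a representative of its intended value. Apply $\Phi$ and $\Lambda$ to these representatives over the integers. Each lane receives a polynomial $\sum_lc_lz^l$ of degree less than $\delta k$, whose value at $B$ is the intended result modulo $q$.

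The absolute values of the coefficients of a representative sum to at most $kH\le BH$. There are at most $B^{r+1}$ monomials, and $\Lambda$ sums at most $Q\le B$ lanes. Hence $|c_l|\le Z<p/4$. Interpolation over $\mathbb F_p$ gives the residues of these integers, so Lemma 4 applies. By (5) and (8),

$$\xi_{\rm new}(B)\equiv\sum_{l,j}c_{lj}B^{l+j}=\sum_lc_lB^l\pmod q.$$

The polynomial $\xi_{\rm new}$ has degree less than $k$. Its coefficients have absolute value at most

$$\delta k\cdot s\cdot\Gamma B\cdot B\le sB^{c_0+3}=H.$$

It is therefore a representative, which completes the induction. The same identity shows that final recovery returns $w^{(J)}$. □

## F THE GENERAL LOWER BOUND

**Realizing affine updates.** Weil's bound states that $\big|\sum_{c\in\mathbb F_q}\exp(2\pi if(c)/q)\big|\le(\deg f-1)\sqrt q$ whenever $1\le\deg f<q$ (Weil, 1948). Put $\sigma=4(r+1)$. By orthogonality of characters, for any $z_1,\dots,z_{r+1}\in\mathbb F_q$, the system

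$$\sum_{j=1}^\sigma c_j^\mu=z_\mu\qquad(1\le\mu\le r+1)$$

has at least $q^{\sigma-r-1}-(r\sqrt q)^\sigma>0$ solutions.

Fix $x\in\mathbb F_q^d$ and a label $y_0\in\{0,1\}$ with $y_0\ne\theta_0$. The $\sigma$ samples $(c_jx,y_0)$ contribute

$$\eta x\Big((\theta_0-y_0)z_1+\sum_{\mu=1}^r\theta_\mu z_{\mu+1}(x^\top w)^\mu\Big)$$

to the scaled gradient. Take $z_\mu=0$ for $\mu\ge3$. Since $\eta\theta_1\ne0$, the contribution can be made $\alpha xx^\top w-\beta x$ for any scalars $\alpha,\beta$. Call these samples a *gadget*.

A client *realizes* $(A,b)$ if it contributes $Aw-b$, using gadgets and zero samples. A matrix $xx'^\top+x'x^\top$ takes two gadgets, along $x+x'$ and $x-x'$.

**Hard inputs.** Let $e$ be the first standard basis vector and $n=\lfloor(d-2)/2\rfloor$. Over $\mathbb F_q$, every nondegenerate quadratic space of dimension at least three contains a hyperbolic plane. So $e^\perp$ contains vectors $u_1,v_1,\dots,u_n,v_n$ with $u_j^\top v_j=1$ and all other inner products among them zero, including the self-products. Put

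$$m'=\min\big\{\lfloor n/2\rfloor,\ \lfloor(m/\sigma-3)/2\rfloor\big\}=\Omega(\min\{m,d\}).$$

Let $\mathcal A$ be the space of matrices

$$A=\sum_{j\le m'}(u_jf_j^\top+f_ju_j^\top),\qquad f_j\in\operatorname{span}\{u_{m'+1},\dots,u_n\}.$$

Since $Av_j=f_j$, we have $\dim\mathcal A=m'(n-m')=\Omega(d\min\{m,d\})$.

In a *standard input*, client 1 realizes $(ee^\top,e)$, and each client $i\ge2$ realizes $(A_i,0)$ for some $A_i\in\mathcal A$. We fix one dataset for each matrix. As $A_ie=0$, every standard input has $w^{(t)}=e$ for all $t\ge1$.

**Separating two matrices.** Fix $i\ge2$ and distinct matrices $A,A+E\in\mathcal A$. Choose $j\le m'$ with $f=Ev_j\ne0$, and write $u=u_j$ and $v=v_j$. Define

$$S=(e+v)(e+v)^\top+uv^\top+vu^\top.$$

Then $Se=e+v$, $Sv=v$ and $Sf=Ee=Ef=0$.

In the *test input*, client 1 realizes $(S-A,\ e+v)$, and all clients other than $1$ and $i$ hold zero data. Client 1 needs at most $2m'+3$ gadgets, which fit into $m$ samples. We have $w^{(1)}=e+v$, and the identities above give the following.

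- If client $i$ realizes $(A,0)$, then $w^{(t)}=e$ for all $t\ge2$.
- If client $i$ realizes $(A+E,0)$, then $w^{(t)}=e-f$ for all $t\ge2$.

**Transcripts determine the matrix.** The transcript of client $i$ consists of everything it sends or receives, including broadcasts. Suppose that one transcript occurs on a standard input with $A_i=A$, and also on one with $A_i=A+E$.

By privacy against client $i$, it also occurs on the test input with $A_i=A$, since the output there is again $e$. In such an execution, replace the data and coins of client $i$ by those from the execution with $A+E$. Its messages do not change, so client 1 still outputs $e$. The correct output is now $e-f$, a contradiction.

Now fix all coins and the standard inputs of the other clients. The messages that client $i$ sends determine its whole transcript, and hence determine $A_i$. It must therefore send at least $\dim\mathcal A\cdot\log q$ bits. Summing over $i\ge2$ proves Theorem 5. □

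## G THE ALGEBRAIC LOWER BOUND

At $w=0$, the gradient ranges over all of $\mathbb F_q^d$ as the data vary. The user must therefore receive at least $d$ elements.

Let $c_i$ count the elements that client $i$ sends or receives, so that $\sum_ic_i\le2C$. Let $\mathcal T$ contain the $T$ clients with the largest $c_i$. Every other client has $c_i\le2C/T$. Give $\mathcal T$ zero data, and fix a tuple of its states that has positive probability. By privacy, this tuple is compatible with every dataset of the other clients. For each such dataset, choose compatible states for those clients.

Expand each message polynomial of a client $i\notin\mathcal T$ around the values that the client receives when $w=0$. Record the coefficients of degree at most $\mu$, including the constant term. The number of recorded field elements is at most

$$\sum_{i\notin\mathcal T}c_i\binom{c_i+\mu}{\mu}\le(\mu+1)\sum_{i\notin\mathcal T}c_i^{\mu+1}\le(\mu+1)\,2C\,(2C/T)^\mu.\tag{13}$$

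The polynomials of the user and of $\mathcal T$ are fixed. By induction along the schedule, the record determines every message, as a polynomial in $w$, up to terms of degree greater than $\mu$. It therefore determines the degree-$\mu$ part of the gradient.

We count the possible degree-$\mu$ parts. Choose $\mu+1$ disjoint blocks of $d'=\lfloor d/(\mu+1)\rfloor$ features, numbered $0,\dots,\mu$. Fix $n=\min\{(N-T)m,\ d'^{\,\mu}\}$ distinct tuples $(i_1,\dots,i_\mu)\in[d']^\mu$. For each tuple, give a client outside $\mathcal T$ one sample. Its block $0$ is an arbitrary vector $x\in\mathbb F_q^{d'}$, and its block $j\ge1$ is the $i_j$-th standard basis vector. All other entries of the data are zero.

In block $0$ of the gradient, the coefficient of $w_{1,i_1}\cdots w_{\mu,i_\mu}$ is $\mu!\,\theta_\mu x$. Since $\mu!\,\theta_\mu\ne0$, we obtain $q^{nd'}$ distinct degree-$\mu$ parts. The right side of (13) is thus at least $nd'=\Omega(\min\{Md,d^{\mu+1}\})$. Solving for $C$ proves Theorem 6. □
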